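# Edge-Splitting and Nearly Minimum Augmentation with Monotone Requirements in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonnegative integer function $r$ on the nonempty subsets of a finite set $V$ is monotone if enlarging a set never increases its value. Given a digraph $D$ on $V$ and monotone functions $r^-$ and $r^+$, we seek a smallest set of new arcs that gives every nonempty $X\subset V$ in-degree at least $r^-(X)$ and out-degree at least $r^+(X)$. This problem contains directed node-to-area edge-connectivity augmentation. Let $\alpha$ be the subpartition lower bound, $k$ the largest requirement, and $\Delta$ the largest deficiency of a set in $D$.

We extend Mader's directed splitting theorem to all monotone requirements: in any digraph, a vertex of equal in- and out-degree can be split off completely so that all sets whose requirement is lost contain one common vertex $z$. It follows that $\alpha$ new arcs always suffice to satisfy all sets avoiding a suitable vertex $z$. When $r^-=r^+$, we show that $\alpha+\min\{k,2\Delta,\alpha\}$ new arcs suffice to satisfy all sets. These arcs can be found in polynomial time if the requirements are given by a list of areas, or by an oracle with $k$ fixed. The additive error $k$ is best possible: for every fixed $k\ge1$, it is NP-hard to distinguish between the optimal values $\alpha$ and $\alpha+k$, even when $r^-=r^+$.

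*Key words:* directed graph, connectivity augmentation problem, monotone requirement, node-to-area connectivity, edge-splitting

## 1 Introduction

The users of a communication network often need a reliable connection to some server of each service, and it does not matter to which one. The servers of one service form a vertex set called an *area*. Adding the fewest links that make all vertices well connected to all areas is a well understood problem in undirected graphs. We study it in directed graphs.

Let $D=(V,A)$ be a digraph, and let $\rho_D(X)$ and $\delta_D(X)$ count the arcs entering and leaving $X$. Given requirement functions $r^-$ and $r^+$, the general task is to find a smallest set $F$ of new arcs such that $\rho_{D+F}(X)\ge r^-(X)$ and $\delta_{D+F}(X)\ge r^+(X)$ for all $\emptyset\ne X\subset V$. Node-to-area demands lead to *monotone* functions, that is, to functions with $r(X')\ge r(X)$ whenever $\emptyset\neq X'\subseteq X$.

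We first recall the undirected results. Miwa and Ito [18] proved that node-to-area augmentation is NP-hard when all requirements equal 1. Ishii and Hagiwara [12] solved it when all requirements are at least 2. Ishii [11] extended this to every monotone function that avoids the value 1, and showed that the optimal value then exceeds a subpartition bound by at most one. Grappe and Szigeti [9] gave a shorter proof, and Bernáth and Király [4] studied the problem within a general theory of splitting. This theory rests on skew-supermodularity, which can be exploited because undirected cut functions are symmetric.

In digraphs, Frank [7] solved the case of a constant requirement by means of the splitting theorem of Mader [17]. Frank and Jordán [8] gave a far-reaching extension to supermodular requirements. Local edge-connectivities can be preserved by splitting in Eulerian digraphs [6,15], and more generally when the requirement is largest and uniform among the unbalanced vertices [1]. For arbitrary digraphs, Enni [5] refuted the non-uniform splitting theorem conjectured by Jackson [15], and local edge-connectivity augmentation is as hard as set cover [7,16].

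For areas in digraphs, the best result we know of is due to Ishii and Makino [13]. They gave an algorithm with a logarithmic approximation ratio for the more general area-to-area problem, and they proved logarithmic hardness for directed node-to-area requirements. An example in Section 3 shows that requirements in a single direction already cause such hardness.

In this paper we show that monotone requirements nevertheless admit a splitting theory in all digraphs. Let $\alpha$ denote the subpartition lower bound on the optimal value, $k$ the largest requirement, and $\Delta$ the largest amount by which a set of $D$ falls short of its requirement. Our results are as follows.

1. In any digraph, a vertex $s$ of equal in- and out-degree has a complete splitting that preserves all monotone in- and out-requirements simultaneously on the sets avoiding one suitable vertex $z$ (Theorem 9 and Corollary 10). No connectivity is assumed, and the other vertices need not be balanced. Mader's theorem is the case of a constant requirement.

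2. For arbitrary monotone $r^-$ and $r^+$, there are a vertex $z$ and at most $\alpha$ new arcs that satisfy every set avoiding $z$ (Theorem 5). In terms of areas, the problem that is hard to approximate can be solved with at most the optimal number of arcs if one vertex, chosen by the algorithm, may join all areas.

3. In the *two-way* case $r^-=r^+$, the optimal value is at most $\alpha+\min\{k,2\Delta,\alpha\}$ (Theorem 6). Thus we obtain ratio 2 and additive error $k$. If no cut has to be increased by more than one, the error is at most two arcs, however large $k$ is. The value 1 is allowed as a requirement.

4. For every fixed $k\geq 1$, it is NP-hard in the two-way case to tell whether the optimal value is $\alpha$ or $\alpha+k$ (Theorem 4). Hence $k$ is exactly the best additive error in terms of $k$, unless P = NP.

The solutions in items 2 and 3 are found in polynomial time when the areas are listed explicitly, and also when the functions are given by an oracle and $k$ is fixed.

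We use the extension and splitting scheme of Frank [7]. Two further ideas come from the undirected case [11]: monotone requirements are governed by extreme sets, and a blocked splitting may be continued after hooking up a split edge. The directed counterparts of extreme sets are the solid sets of Bárász, Becker and Frank [2], which are subtrees of a common tree. The new step is a perturbation that places the obstacles to a splitting in the same tree as the minimal sets that are already violated. This tree then tells us where to move $z$.

The rest of the paper is arranged as follows. Section 2 fixes the notation and the problem. Section 3 gives the lower bound, proves the hardness result, and states the augmentation theorems. Section 4 states the splitting theorems and derives the algorithm from them. Section 5 proves the splitting theorems and bounds the running time. Section 6 contains concluding remarks.

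## 2 Problem Definition

Digraphs may have parallel arcs, and arc sets are multisets. Loops may arise in our constructions. They contribute to no degree and are discarded at the end. We write $n=|V|$, and $\subset$ denotes proper inclusion. For disjoint vertex sets $X,Y$ of a digraph $H$, let $d_H(X,Y)$ be the number of arcs between $X$ and $Y$, counted in both directions. Any two sets $X,Y\subseteq V(H)$ satisfy

$$\rho_H(X)+\rho_H(Y)=\rho_H(X\cap Y)+\rho_H(X\cup Y)+d_H(X-Y,\,Y-X),\tag{2.1}$$

$$\rho_H(X)+\delta_H(Y)=\rho_H(X-Y)+\delta_H(Y-X)+d_H(X\cap Y,\,V(H)-(X\cup Y)).\tag{2.2}$$

Equality (2.1) also holds for $\delta_H$. Equality (2.2) is (2.1) applied to $X$ and $V(H)-Y$.

A *monotone* function on $V$ assigns a nonnegative integer $r(X)$ to each nonempty $X\subseteq V$, so that $r(X')\ge r(X)$ whenever $\emptyset\ne X'\subseteq X$. Nothing is required of $V$ itself, so we always put $r(V)=0$.

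**Problem 1** (Directed edge-connectivity augmentation with monotone requirements)

*Input: A digraph $D=(V,A)$ and monotone functions $r^-,r^+$ on $V$.*

*Output: A smallest set $F$ of new arcs such that $\rho_{D+F}(X)\ge r^-(X)$ and $\delta_{D+F}(X)\ge r^+(X)$ for all nonempty $X\subseteq V$.* □

Any set $F$ satisfying these inequalities is a *solution*, and $opt$ denotes the minimum size of a solution. An instance is *two-way* if $r^-=r^+$, and then we write $r$ for this function. Let $k$ be the largest value of $r^-$ and $r^+$. It is attained on a singleton.

Our structural results hold for all monotone functions. For running times we consider two forms of input.

**(A)** We are given a list $\mathcal W$ of nonempty areas $W\subseteq V$ with nonnegative integers $k^-(W)$ and $k^+(W)$, and
$$r^\pm(X)=\max\{k^\pm(W)\mid W\in\mathcal W,\ W\cap X=\emptyset\},$$
where an empty maximum is 0. Requirements and arc multiplicities may be written in binary. By Menger's theorem, this asks for $k^-(W)$ arc-disjoint paths from $W$ to $v$ and $k^+(W)$ arc-disjoint paths from $v$ to $W$, for all $W\in\mathcal W$ and $v\notin W$.

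**(B)** The functions are given by evaluation oracles, and $k$ is a fixed constant.

A nonempty vertex set $X$ of a digraph $H$ is *in-solid* if $\rho_H(Y)>\rho_H(X)$ for all $\emptyset\neq Y\subset X$. It is *out-solid* if the same holds for $\delta_H$, and *solid* if it is in-solid or out-solid. We use the following theorem, which strengthens a result of Ito et al. [14] on source location.

**Theorem 2** [2] *For every digraph $H$ there is a tree on $V(H)$ in which every solid set of $H$ induces a subtree. Such a tree can be found in polynomial time, also when arc multiplicities are written in binary.* □

The edges of this tree need not be arcs of $H$.

## 3 Lower Bound on the Optimal Value

Define the *deficiencies* of a nonempty set $X\subseteq V$ by
$$p^-(X)=\max\{0,\,r^-(X)-\rho_D(X)\},\qquad p^+(X)=\max\{0,\,r^+(X)-\delta_D(X)\},$$
and let $\Delta$ be the largest value of $p^-$ and $p^+$. A *subpartition* of $V$ is a family of pairwise disjoint nonempty subsets of $V$. Put

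$$\alpha^\pm=\max_{\mathcal X}\sum_{X\in\mathcal X}p^\pm(X),\qquad \alpha=\max\{\alpha^-,\alpha^+\},\tag{3.1}$$

where $\mathcal X$ ranges over the subpartitions of $V$. An arc enters at most one member of a subpartition and leaves at most one. This gives the following bound.

**Remark 3** $opt\ge\alpha$. □

In general this bound can be very weak. Let $\mathcal E$ be a nonempty family of nonempty subsets of a set $P$. A *transversal* of $\mathcal E$ is a subset of $P$ meeting every member, and $\tau(\mathcal E)$ is the minimum size of a transversal. Take a new vertex $h$ with one arc to each vertex of $P$, and make each $E\in\mathcal E$ an area with $k^-(E)=1$ and $k^+(E)=0$. Every nonempty set of in-degree 0 contains $h$, so $\alpha=1$. The tails of a solution meet every $E$, and the arcs from a transversal to $h$ form a solution. Hence $opt=\tau(\mathcal E)$, which explains the logarithmic hardness found in [13].

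Two-way instances can also have $opt>\alpha$. In contrast with the undirected case of [11], it is NP-hard to recognize when this happens.

**Theorem 4** *Fix $k\ge1$. For two-way instances of form (A) in which every area has requirement $k$, it is NP-hard to distinguish $opt=\alpha$ from $opt\ge\alpha+k$.*

**PROOF.** For every constant $c\geq 1$, given $P$, $\mathcal E$ and an integer $M$, it is NP-hard to distinguish $\tau(\mathcal E)\le M$ from $\tau(\mathcal E)>cM$ [3]. We take $c=2k$. Let $N=|P|$. We may assume that $1\le M<N$ and that no element lies in all members of $\mathcal E$.

Let $V$ be the disjoint union of $P$, a set $B$ of size $M$, a set $C$ of size $N-M$, and $\{h,t\}$. The digraph $D$ has $k$ copies of each of the arcs
$$(b,h)\ \ (b\in B),\qquad (h,x)\ \ (x\in P),\qquad (y,t)\ \ (y\in C).$$
The areas are the sets $E\cup\{t\}$ for $E\in\mathcal E$.

The singletons in $B\cup C$ have $p^-=k$, and the singletons in $P$ have $p^+=k$. A set with $p^->0$ avoids $t$ and has in-degree 0, so it meets $B\cup C$. A set with $p^+>0$ avoids $t$ and has out-degree 0, so it meets $P$. Therefore $\alpha=kN$.

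Suppose that $\tau(\mathcal E)\le M$, and let $Q$ be a transversal of size $M$. Match $Q$ to $B$ and $P-Q$ to $C$, and add $k$ arcs from each vertex of $P$ to its partner. Now every vertex reaches $t$, and each vertex of $Q$ reaches every vertex. All multiplicities are $k$, and every area contains $t$ and meets $Q$. Hence these $kN$ arcs form a solution.

Suppose that $\tau(\mathcal E)>2kM$ and that $F$ is a solution with $|F|\le kN+k-1$. At least $k$ arcs of $F$ leave each vertex of $P$, so at most $k-1$ arcs of $F$ have their tail outside $P$. At least $k$ arcs of $F$ enter each vertex of $C$, so at most $kM+k-1\le 2kM$ arcs of $F$ have their head outside $C$. Some $E\in\mathcal E$ contains none of the tails of the latter arcs.

Let $X=V-(E\cup C\cup\{t\})$. Then $r(X)=k$ and $\rho_D(X)=0$. An arc of $F$ entering $X$ has its head outside $C$, so its tail is in $C\cup\{t\}$. There are at most $k-1$ such arcs, a contradiction. □

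We now state the two augmentation theorems. The first says that the gap between $\alpha$ and $opt$ can always be confined to the sets containing a single vertex.

**Theorem 5** *For every digraph $D=(V,A)$ and all monotone functions $r^-,r^+$ on $V$, there are a vertex $z\in V$ and a set $F$ of at most $\alpha$ new arcs such that*
$$\rho_{D+F}(X)\ge r^-(X)\quad\text{and}\quad\delta_{D+F}(X)\ge r^+(X)\qquad\text{for all }\emptyset\ne X\subseteq V-\{z\}.$$
*For inputs of form (A) or (B), such $z$ and $F$ can be found in polynomial time.* □

**Theorem 6** *Every two-way instance of Problem 1 satisfies*
$$\alpha\le opt\le\alpha+\min\{k,\,2\Delta,\,\alpha\}.$$
*For inputs of form (A) or (B), a solution within the upper bound can be found in polynomial time.* □

For form (A), Theorem 5 says that $F$ is a solution for the areas $W\cup\{z\}$, $W\in\mathcal W$. It also gives an additive bound for instances that are not two-way.

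**Corollary 7** *For an instance of form (A) and a given set $S\subseteq V$ meeting all areas, a solution with at most $\alpha+\Delta(|S|+1)$ arcs can be found in polynomial time.*

**PROOF.** Take $z$ and $F$ from Theorem 5, and add $\Delta$ copies of a directed cycle through $S\cup\{z\}$. A set whose requirement fails in $D+F$ contains $z$ and misses a vertex of $S$. Each copy of the cycle enters and leaves it. □

The instances in the proof of Theorem 4 show that the term $k$ in Theorem 6 is attained. The term $2\Delta$ is attained as well, in instances where it is the smallest of the three. For $N\ge3$, take vertices $h,t,t',v_1,\dots,v_N,u_1,\dots,u_{N-1}$, and the following arcs for all $i$ and $j$.

| arc | $(v_i,h)$ | $(h,v_i)$ | $(v_i,t)$ | $(h,u_j)$ | $(u_j,t)$ |
|---|---|---|---|---|---|
| multiplicity | $1$ | $N-1$ | $N$ | $N$ | $N-1$ |

Let $X_i=\{h,v_i,u_1,\dots,u_{N-1}\}$. The areas are the sets $V-X_i$ with requirement $N$, and $\{t'\}$ with requirement 1, in both directions.

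Here $\Delta=1$. Each set with $p^->0$ contains some $v_i$, and each set with $p^+>0$ contains $t$ or some $u_j$. These singletons are themselves deficient, so $\alpha=k=N$. Since $r(V-\{t'\})=1$, a solution has arcs into and out of $t'$. A solution with at most $N+1$ arcs would therefore have exactly the heads $v_1,\dots,v_N,t'$ and the tails $u_1,\dots,u_{N-1},t,t'$. It would contain an arc $(u_j,v_i)$, and then $X_i$ would keep its in-degree $N-1$. Thus $opt\ge\alpha+2\Delta$.

## 4 Edge-Splittings and Algorithm

### 4.1 Extensions

From now on, $H$ denotes a digraph on $V\cup\{s\}$, where $s\notin V$, no loop is incident to $s$, and $\rho_H(s)=\delta_H(s)$. We denote this common degree by $\gamma(H)$. A nonempty set $X\subseteq V$ is

- *violated* in $H$ if $\rho_H(X)<r^-(X)$ or $\delta_H(X)<r^+(X)$;
- *in-tight* if $\rho_H(X)=r^-(X)$, *out-tight* if $\delta_H(X)=r^+(X)$, and *tight* if it is in-tight or out-tight.

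We call $H$ *feasible* if no set is violated, and *$z$-feasible* for a vertex $z\in V$ if every violated set contains $z$. An *extension* of $D$ is a feasible $H$ with $H-s=D$.

The next theorem is obtained from Theorem 2 by the usual greedy method for covering subtrees. Compare the treatment of source location in [2,10].

**Theorem 8** *For all monotone $r^-$ and $r^+$, the digraph $D$ has an extension $H_0$ with $\gamma(H_0)=\alpha$.*

**PROOF.** We construct a nonnegative integer vector $m$ on $V$ such that $m(V)\le\alpha^-$ and

$$\rho_D(X)+m(X)\ge r^-(X)\quad\text{for all }\emptyset\ne X\subseteq V,\tag{4.1}$$

where $m(X)=\sum_{v\in X}m(v)$. Take a tree for $D$ as in Theorem 2 and root it arbitrarily. Start with $m(v)=k$ for all $v$. Process the vertices with children before parents, and lower each $m(v)$ to the least nonnegative value that keeps (4.1).

Suppose that $m(v)>0$ just after $v$ is processed. Let $m'$ be obtained by lowering $m(v)$ once more, and let $X_v$ be a minimal set for which (4.1) fails with $m'$. Then $v\in X_v$ and $m(X_v)=p^-(X_v)$. An unprocessed vertex has value $k$, so it is not in $X_v$. In particular, $m(X_v)$ does not change later. For $\emptyset\ne Y\subset X_v$ we have
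$$\rho_D(Y)+m'(Y)\ge r^-(Y)\ge r^-(X_v)>\rho_D(X_v)+m'(X_v).$$
Hence $X_v$ is in-solid in $D$. It is a subtree that contains $v$ but not the parent of $v$, so it consists of $v$ and descendants of $v$.

Now scan the vertices in the reverse order. Select $X_v$ if $m(v)>0$ and $v$ lies in no set selected so far. If a selected set $X_v$ met an earlier selected set $X_w$, then $w$ would be an ancestor of $v$ and the subtree $X_w$ would contain $v$. This is excluded, so the selected sets are disjoint. They contain every vertex with $m(v)>0$. Hence $m(V)$ is the sum of their deficiencies, and $m(V)\le\alpha^-$.

Add $m(v)$ arcs $(s,v)$ for each $v$. In the symmetric way, add at most $\alpha^+$ arcs into $s$ to meet $r^+$. Finally add arbitrary arcs between $s$ and $V$ until both degrees of $s$ equal $\alpha$. □

### 4.2 Edge-splitting theorems

Let $(u,s)$ and $(s,v)$ be arcs of $H$, possibly with $u=v$. We use three operations, each of which lowers $\gamma(H)$ by one.

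- A *splitting* replaces these two arcs by the *split arc* $(u,v)$.
- An *exchange* with an earlier split arc $(x,y)$ replaces $(u,s)$, $(s,v)$ and $(x,y)$ by the split arcs $(u,y)$ and $(x,v)$. In other words, we hook up $(x,y)$, restoring $(x,s)$ and $(s,y)$, and then split the four arcs at $s$ in the other pairing.
- A *detour* through $w\in V$ replaces $(u,s)$ and $(s,v)$ by $(u,w)$ and $(w,v)$.

Let $X\subseteq V$ have indicator function $\chi$. Each operation changes $\rho_H(X)$ and $\delta_H(X)$ by the same amount, namely

$$-\chi(u)\chi(v)\quad\text{for a splitting},\tag{4.2}$$

$$\chi(x)\chi(y)-\chi(u)\chi(y)-\chi(x)\chi(v)\quad\text{for an exchange},\tag{4.3}$$

$$\chi(w)\bigl(1-\chi(u)-\chi(v)\bigr)\quad\text{for a detour}.\tag{4.4}$$

Each of these amounts is at least $-1$. An operation on a feasible digraph is *admissible* if the result is feasible. A sequence of splittings is *complete* if it isolates $s$.

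The following is our main splitting theorem.

**Theorem 9** *Let $r^-,r^+$ be monotone and let $H_0$ be feasible. Then there are a complete splitting of $H_0$ at $s$ and a vertex $z\in V$ such that the resulting digraph is $z$-feasible.* □

One splitting and one vertex serve all monotone requirements at once.

**Corollary 10** *Let $H$ be any digraph on $V\cup\{s\}$ with $\rho_H(s)=\delta_H(s)$ and no loop at $s$. There are a complete splitting at $s$, yielding a digraph $D'$ on $V$, and a vertex $z\in V$ such that all $\emptyset\ne X\subseteq V-\{z\}$ satisfy*
$$\rho_{D'}(X)\ge\min_{\emptyset\ne Y\subseteq X}\rho_H(Y)\qquad\text{and}\qquad\delta_{D'}(X)\ge\min_{\emptyset\ne Y\subseteq X}\delta_H(Y).$$

**PROOF.** Use the two right-hand sides as $r^-(X)$ and $r^+(X)$ for $X\subset V$. These functions are monotone and $H$ is feasible, so Theorem 9 applies. □

Suppose that all nonempty proper subsets of $V$ have in- and out-degree at least $k$ in $H$. One side of every cut of $D'$ avoids $z$, so $D'$ is $k$-edge-connected. This is Mader's theorem [17]. In the same way, Theorem 5 gives Frank's formula $opt=\alpha$ for a constant requirement [7]. In general $z$ cannot be prescribed. In the proof of Theorem 4, the choice $z=t$ would always give $opt=\alpha$.

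The second theorem concerns operations that violate no set at all.

**Theorem 11** *Let $r^-,r^+$ be monotone and let $H$ be feasible.*

(i) *If $\gamma(H)>k$, then $H$ has an admissible splitting.*

(ii) *If $r^-=r^+$, then every pair of arcs $(u,s),(s,v)$ has an admissible detour.* □

Theorems 9 and 11 are proved in Section 5. They lead to the following algorithm.

**Algorithm D-AUG**

**Input:** A digraph $D=(V,A)$ and monotone functions $r^-,r^+$.

**Output:** A pair $(z,F_1)$ as in Theorem 5 and, for a two-way instance, a solution as in Theorem 6.

**Step 1:** Find an extension $H_0$ of $D$ with $\gamma(H_0)=\alpha$.

**Step 2:** Find a complete splitting of $H_0$ and a vertex $z$ as in Theorem 9. Output $z$ and the set $F_1$ of split arcs. Continue only for a two-way instance.

**Step 3:** Add $s$ to $D+F_1$, together with $\Delta$ copies of $(z,s)$ and $\Delta$ copies of $(s,z)$. Perform admissible detours until $s$ is isolated. Let $F_2$ consist of $F_1$ and the arcs created by the detours.

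**Step 4:** Start again from $H_0$. Perform admissible splittings as long as one exists, and then admissible detours until $s$ is isolated. Let $F_3$ be the set of arcs created. Output the smaller of $F_2$ and $F_3$. □

By Theorems 8 and 9, the pair $(z,F_1)$ has the properties stated in Theorem 5.

The digraph built at the start of Step 3 is feasible. The sets avoiding $z$ are satisfied by $F_1$, and every set containing $z$ has gained at least $\Delta$ in both degrees. By Theorem 11(ii), Step 3 ends with a solution $F_2$, and $|F_2|\le\alpha+2\Delta$.

Let $\gamma$ be the degree of $s$ when the splittings of Step 4 stop. Theorem 11(i) gives $\gamma\le\min\{k,\alpha\}$. By Theorem 11(ii), Step 4 ends with a solution $F_3$, and $|F_3|\le(\alpha-\gamma)+2\gamma=\alpha+\gamma$. This gives the bound of Theorem 6.

## 5 Correctness of algorithm D-AUG

It remains to prove Theorems 9 and 11 and to bound the running time. We begin with a non-strict version of solidity. A nonempty set $X\subseteq V$ is *in-firm* in $H$ if $\rho_H(Y)\ge\rho_H(X)$ for all $\emptyset\ne Y\subseteq X$. It is *out-firm* if the same holds for $\delta_H$, and *firm* if it is in-firm or out-firm.

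**Lemma 12** (i) *Every inclusionwise minimal violated set is solid.*

(ii) *An in-tight (resp. out-tight) set with no violated subset is in-firm (resp. out-firm).*

**PROOF.** If $\emptyset\neq Y\subseteq X$ and $Y$ is not violated, then $\rho_H(Y)\ge r^-(Y)\ge r^-(X)$. The last value exceeds $\rho_H(X)$ if the in-requirement of $X$ fails, and equals $\rho_H(X)$ if $X$ is in-tight. The same argument applies to out-degrees. □

**Lemma 13** *Let $X,Y\subseteq V$.*

(i) *If $X$ is in-firm and meets $Y$, then $\rho_H(X\cup Y)\le\rho_H(Y)$. If $Y$ is also in-firm, then so is $X\cup Y$. The corresponding statements hold for out-firm sets.*

(ii) *If $X$ is in-firm, $Y$ is out-firm, and $X\cap Y$ contains an in- or out-neighbor of $s$, then $X\subseteq Y$ or $Y\subseteq X$.*

*In particular, the union of two firm sets that share a neighbor of $s$ is firm.*

**PROOF.** (i) The inequality follows from (2.1) and $\rho_H(X\cap Y)\ge\rho_H(X)$. Suppose that $Y$ is in-firm too, and let $\emptyset\ne Z\subseteq X\cup Y$. By symmetry we may assume that $Z$ meets $X$. Applying the inequality twice, we get $\rho_H(Z)\ge\rho_H(Z\cup X)\ge\rho_H(Z\cup X\cup Y)=\rho_H(X\cup Y)$.

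(ii) Otherwise $X-Y$ and $Y-X$ are nonempty, so $\rho_H(X-Y)\ge\rho_H(X)$ and $\delta_H(Y-X)\ge\delta_H(Y)$. This contradicts (2.2), whose last term counts an arc between $X\cap Y$ and $s$. □

### 5.1 Proof of Theorem 9

Theorem 2 is false for firm sets, as the intervals of a directed cycle show. It remains true, however, if we add only the firm sets that contain a fixed in-neighbor and a fixed out-neighbor of $s$.

**Lemma 14** *Let $(u,s)$ and $(s,v)$ be arcs of $H$. There is a tree on $V\cup\{s\}$ in which each of the following sets induces a subtree:*

(a) *every solid set $X\subseteq V$ of $H$;*

(b) *every firm set of $H$ that contains both $u$ and $v$.*

**PROOF.** Replace each arc of $H$ by $3n$ copies. Then, for every $w\in V$, perform one detour through $w$ on copies of $(u,s)$ and $(s,v)$. Call the result $\hat H$. By (4.4), every $X\subseteq V$ satisfies
$$\rho_{\hat H}(X)=3n\,\rho_H(X)+e(X),\qquad \delta_{\hat H}(X)=3n\,\delta_H(X)+e(X),$$
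where $e(X)=|X|(1-\chi(u)-\chi(v))$ and $\chi$ is the indicator function of $X$. Thus $|e(X)|\le|X|\le n$, and $e(X)=-|X|$ if $u,v\in X$.

Let $\emptyset\ne Y\subset X\subseteq V$. If $X$ is in-solid in $H$, then
$$\rho_{\hat H}(Y)-\rho_{\hat H}(X)\ge 3n-2n>0.$$
If $X$ is in-firm in $H$ and contains $u$ and $v$, then
$$\rho_{\hat H}(Y)-\rho_{\hat H}(X)\ge e(Y)-e(X)\ge|X|-|Y|>0.$$
The same holds for out-degrees. Hence all sets in (a) and (b) are solid in $\hat H$, and Theorem 2 applied to $\hat H$ gives the tree. □

The next lemma is the induction step. The exceptional vertex is allowed to change.

**Lemma 15** *Let $H$ be obtained from a feasible digraph $H_0$ by a sequence of splittings, and suppose that $H$ is $z_0$-feasible for some $z_0\in V$. Let $(u,s)$ and $(s,v)$ be any two arcs of $H$ into and out of $s$. Then there is a vertex $z\in V$ such that either the splitting of these two arcs, or their exchange with some split arc, yields a $z$-feasible digraph.*

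**PROOF.** Let $K$ be the intersection of all minimal violated sets of $H$, with $K=V$ if there are none. Then $H$ is $z$-feasible exactly for $z\in K$. In particular, $K\neq\emptyset$.

If $u\in K$, take $z=u$ and split. By (4.2), only sets containing $u$ lose degree, so the result is $z$-feasible.

Assume that $u\notin K$. Let $T$ be the tree of Lemma 14, and let $z$ be a vertex of $K$ nearest to $u$ in $T$. Let $z'$ follow $z$ on the path of $T$ from $z$ to $u$. Since $z'\notin K$, some minimal violated set $X^*$ contains $z$ but not $z'$. By Lemmas 12(i) and 14(a), the set $X^*$ induces a subtree. It therefore lies on the side of the tree edge $zz'$ that contains $z$, while $u$ lies on the other side. Every path of $T$ from $u$ to $X^*$ thus passes through $z$. By Lemma 14(b),

$$\text{every firm set that contains }u\text{ and }v\text{ and meets }X^*\text{ contains }z.\tag{5.1}$$

Since $H$ is $z$-feasible, Lemma 12(ii) shows that every tight set avoiding $z$ is firm.

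If the splitting of $(u,s)$ and $(s,v)$ yields a $z$-feasible digraph, we are done. Otherwise, by (4.2), there is a tight set $X$ in $H$ with $u,v\in X$ and $z\notin X$.

The set $X^*$ is violated in $H$ but not in $H_0$. By (4.2), it contains both ends of some split arc $(x,y)$. We claim that the exchange with $(x,y)$ yields a $z$-feasible digraph.

Suppose not. By (4.3), there is a tight set $Z$ in $H$ that avoids $z$ and contains $\{u,y\}$ or $\{x,v\}$. The sets $X$ and $Z$ are firm and share $u$ or $v$, so $X\cup Z$ is firm by Lemma 13. This union contains $u$ and $v$, meets $X^*$ in $x$ or $y$, and avoids $z$. This contradicts (5.1). □

**PROOF of Theorem 9.** The digraph $H_0$ is $z$-feasible for every $z$. A digraph produced by Lemma 15 is again obtainable from $H_0$ by a sequence of splittings, since an exchange only changes the pairing of arcs at $s$. So the lemma can be applied repeatedly. After $\gamma(H_0)$ applications, $s$ is isolated. □

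### 5.2 Proof of Theorem 11

Since $H$ is feasible, every in-tight set is in-firm and every out-tight set is out-firm, by Lemma 12(ii).

(i) Suppose that $\gamma(H)>0$ and that no splitting is admissible. By (4.2), any in-neighbor and any out-neighbor of $s$ lie together in a tight set.

Let $\mathcal U$ be the family of sets that contain both an in-neighbor and an out-neighbor of $s$, and that are in-firm with in-degree at most $k$ or out-firm with out-degree at most $k$. The tight sets just mentioned belong to $\mathcal U$. If two members of $\mathcal U$ share a neighbor of $s$, then their union belongs to $\mathcal U$. This follows from Lemma 13(i) if they are of the same kind, and from Lemma 13(ii) otherwise.

Let $U$ be a maximal member of $\mathcal U$, containing an in-neighbor $u_0$ and an out-neighbor $v_0$ of $s$. Each out-neighbor of $s$ lies with $u_0$ in a member of $\mathcal U$, and each in-neighbor lies with $v_0$ in a member of $\mathcal U$. By maximality, $U$ contains all neighbors of $s$. Hence
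$$\gamma(H)\le\min\{\rho_H(U),\delta_H(U)\}\le k.$$

(ii) Write $\gamma=\gamma(H)$, and suppose that no detour of $(u,s)$ and $(s,v)$ is admissible. By (4.4), every $w\in V$ lies in a tight set that contains $u$ and $v$. Let $X_1,\dots,X_q$ be a minimal family of such sets with union $V$. The set $V$ is not tight, because $r(V)=0<\gamma$. Hence $q\ge2$.

No $X_i$ contains another. By Lemma 13(ii), they are therefore all in-tight or all out-tight. Since $r^-=r^+$, we may reverse all arcs if necessary and assume that they are all in-tight.

For $i=1,2$, let $U_i=\bigcup_{j\ne i}X_j$ and $K_i=V-U_i$. By minimality, $K_i$ is a nonempty subset of $X_i$. The sets $K_1$ and $K_2$ are disjoint, and they contain neither $u$ nor $v$. All $X_j$ contain $u$, so repeated use of Lemma 13(i) gives
$$\rho_H(U_1)\le\rho_H(X_2)=r(X_2),\qquad \rho_H(U_2)\le\rho_H(X_1)=r(X_1).$$
Feasibility and monotonicity give $\delta_H(K_i)\ge r(K_i)\ge r(X_i)$. Thus

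$$\delta_H(K_1)+\delta_H(K_2)\ge\rho_H(U_1)+\rho_H(U_2).\tag{5.2}$$

The arcs from $K_i$ to $U_i$ are counted in both $\delta_H(K_i)$ and $\rho_H(U_i)$. In addition, $\delta_H(K_i)$ counts the arcs from $K_i$ to $s$, and $\rho_H(U_i)$ counts the arcs leaving $s$ that do not end in $K_i$. Hence $\delta_H(K_i)-\rho_H(U_i)=d_H(\{s\},K_i)-\gamma$.

Now (5.2) yields $d_H(\{s\},K_1\cup K_2)\ge2\gamma$. This is impossible, since exactly $2\gamma$ arcs are incident to $s$, and the arcs $(u,s)$ and $(s,v)$ have no end in $K_1\cup K_2$. □

### 5.3 Time complexity

Arc sets are stored with their multiplicities. The basic subroutine is the following test.

**Lemma 16** *For inputs of form (A) or (B), feasibility and $z$-feasibility of a given $H$ can be tested in polynomial time. The in- and out-requirements can be tested separately, and the test does not need $\rho_H(s)=\delta_H(s)$.*

**PROOF.** For form (A), the in-requirements hold if and only if, for every area $W$ and every $v\in V-W$, there is a flow of value $k^-(W)$ from $W\cup\{s\}$ to $v$. The out-requirements are symmetric. For $z$-feasibility, replace $W$ by $W\cup\{z\}$.

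For form (B), consider a minimal set $X$ whose in-requirement fails. It is in-solid, as in Lemma 12(i). It induces a strongly connected subgraph, since otherwise a source component of this subgraph would be a proper subset of in-degree at most $\rho_H(X)$. Hence $X$ is a strong component of the digraph obtained by deleting the at most $k-1$ arcs that enter $X$.

Up to parallel copies, there are $n^{O(k)}$ ways to delete fewer than $k$ arcs. We evaluate the oracle on every resulting strong component contained in $V$, or in $V-\{z\}$ when testing $z$-feasibility. The out-requirements are treated in the same way. □

We now go through the steps of the algorithm.

*Step 1.* We compute the tree of Theorem 2, and find each $m(v)$ in the proof of Theorem 8 by binary search with Lemma 16. Since (4.1) implies $m(V)\ge\alpha^-$, this also computes $\alpha^-$. The value $\alpha^+$ is obtained symmetrically. The number $\Delta$ is the least $c\geq 0$ such that $D$ meets the monotone requirements $\max\{0,r^\pm-c\}$, so it too is found by binary search.

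*Step 2.* One application of Lemma 15 takes polynomial time. We fix $(u,s)$ and $(s,v)$, form the splitting and the at most $n^2$ different exchanges, and test each result for every $z$. For form (B) we have $\alpha\le nk$, so Step 2 takes polynomial time.

For form (A), the number $\alpha$ may be exponential in the input size, and we first reduce the degree of $s$. Let $m^+(u)$ and $m^-(v)$ be the multiplicities of $(u,s)$ and $(s,v)$ in $H_0$. For each $z\in V$, consider the following system in real variables $f(u,v)\ge0$, where $u,v\in V$:

$$\sum_{v\in V}f(u,v)=m^+(u)\quad(u\in V),\qquad\sum_{u\in V}f(u,v)=m^-(v)\quad(v\in V),\tag{5.3}$$

$$\sum_{u,v\in X}f(u,v)\le\min\{\rho_{H_0}(X)-r^-(X),\ \delta_{H_0}(X)-r^+(X)\}\quad(\emptyset\ne X\subseteq V-\{z\}).\tag{5.4}$$

Given (5.3), condition (5.4) says that $D$, with the additional capacities $f$, carries a flow of value $k^-(W)$ from $W\cup\{z\}$ to each other vertex, and a flow of value $k^+(W)$ in the opposite direction, for every area $W$. With separate variables for these flows, the system is a linear program of polynomial size. By Theorem 9, it has a solution $f$ for some $z$.

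Split the pair $(u,s),(s,v)$ exactly $\lfloor f(u,v)\rfloor$ times, for all $u$ and $v$. By (4.2) and (5.4), the result is $z$-feasible. By (5.3), the remaining degree of $s$ is less than $n^2$. Fewer than $n^2$ applications of Lemma 15 complete Step 2.

*Splittings in Step 4.* For each ordered pair $(u,v)$ in turn, we perform the largest admissible number of splittings, found by binary search. Splittings never increase the degree of a set, so no pair has to be considered twice.

*Detours in Steps 3 and 4.* Fix an in-neighbor $u$ and an out-neighbor $v$ of $s$. For each $w\in V$ in turn, perform the largest admissible number of detours through $w$. Binary search applies because all degrees are linear in this number.

Suppose that copies of both $(u,s)$ and $(s,v)$ survive this scan. Then each $w$, at the end of its turn, lay in a tight set containing $u$ and $v$. By (4.4), the later detours of the scan do not increase the degrees of that set, so it is still tight. Thus the pair has no admissible detour, contrary to Theorem 11(ii). Each scan therefore removes an in-neighbor or an out-neighbor of $s$, and at most $2n$ scans are needed.

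Algorithm D-AUG thus runs in polynomial time for both forms of input. This completes the proofs of Theorems 5 and 6. □

## 6 Concluding Remarks

We have shown that directed splitting can preserve all monotone requirements on the sets avoiding one suitable vertex. For two-way requirements we obtained a solution with at most $\alpha+\min\{k,2\Delta,\alpha\}$ arcs, and we proved that the additive error $k$ cannot be lowered in polynomial time unless P = NP. For two-way instances of form (A) with bounded $\Delta$, Theorem 6 also gives a polynomial time approximation scheme. If $\alpha\ge2\Delta/\varepsilon$, the ratio is at most $1+\varepsilon$. Otherwise $opt<4\Delta/\varepsilon$, and exhaustive search applies.

In contrast with the undirected algorithm of [11], the bound on $k$ in form (B) cannot be dropped from Theorem 6. Take vertices $h,t,x_1,\dots,x_{2N}$, with one arc $(x_i,h)$ and $2N$ arcs $(h,x_i)$ for each $i$, and $2N$ arcs to $t$ from every other vertex. Let $r(X)=N+1$ if $t\notin X$ and $|X|\le N$, and let $r(X)=0$ otherwise. Then $opt=0$. If we raise $r$ to $N+1$ on a single set consisting of $h$ and $N$ of the $x_i$, the function stays monotone and $opt$ becomes positive. A deterministic algorithm therefore needs $\binom{2N}{N}$ oracle calls even to decide whether $opt=0$.

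Two questions remain open for two-way instances of form (A). First, the instances of Theorem 4 have $\Delta=k$, so unless P = NP the best additive error in terms of $\Delta$ alone lies between $\Delta$ and $2\Delta$. The last example of Section 3 shows that reaching $\Delta$ would require a stronger lower bound than $\alpha$. Second, we do not know the best approximation ratio when $\Delta$ is unbounded.
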